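# Robust portfolio choice with CVaR and VaR in the presence of side information

Claude

*Autonomous unpublished manuscript*

**Abstract** Paç and Pınar (2014) found the portfolio that minimizes worst-case Conditional Value-at-Risk (CVaR) under a mean return constraint, given a riskless asset, short sales, a known covariance matrix and a mean in an ellipsoid. We let the portfolio be a measurable function of a signal observed before trading, and solve three versions of the problem. In the first, the signal has a known distribution, conditional covariances are known, conditional means lie in ellipsoids and conditional Sharpe ratios are bounded. The optimal value and an optimal rule (or a minimizing sequence) are explicit up to one scalar equation, and a constant signal gives back their theorem. In the second, only two moments of the signal are known, the nominal mean is affine in the signal and the conditional covariance is constant. We obtain a closed form under a bound on the effective Sharpe ratio. In the third, the joint mean and covariance of signal and returns are known exactly, and nothing else. An affine rule is then optimal among all rules, and we compute it from the spectrum of one matrix. It also minimizes worst-case Value-at-Risk (VaR) among affine rules, and among all rules under an explicit condition. The first and third solutions require a confidence level above a threshold, below which the problem is unbounded.

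**Keywords** Robust portfolio choice · Side information · Conditional Value-at-Risk · Value-at-Risk · Ellipsoidal uncertainty · Affine decision rules

**Mathematics Subject Classification** 91G10 · 91G70 · 90C17

## 1 Introduction

The worst-case VaR and CVaR of a portfolio are explicit when only the mean and covariance of returns are known (El Ghaoui et al. 2003; Chen et al. 2011). Paç and Pınar (2014) added a riskless return $R$, a mean return target $d>R$, and an ellipsoid of radius $\sqrt\epsilon$ for the mean. Let $\mu$ be the nominal excess mean, $\Gamma$ the covariance matrix, $H=\mu^T\Gamma^{-1}\mu$ and $s=\sqrt H-\sqrt\epsilon$. Let $\theta$ be the confidence level and $\kappa=\sqrt{\theta/(1-\theta)}$. By their main result (their Theorem 3), if $0<s<\kappa$, the optimal portfolio and its worst-case CVaR are

$$x^0=\frac{d-R}{s\sqrt H}\,\Gamma^{-1}\mu,\qquad -R+(d-R)\Big(\frac\kappa s-1\Big).\tag{1}$$

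Later work covers ambiguous covariances (Lotfi and Zenios 2018; Liu et al. 2019), general law-invariant risk measures (Li 2018; Nguyen et al. 2021a) and reward–penalty losses (Cai et al. 2026). In these results the portfolio is a fixed vector. The loss therefore depends on one linear combination of returns, and the worst case can be computed in one dimension (Popescu 2007). That reduction is lost when the portfolio responds to a signal, such as a dividend yield.

For the mean-variance criterion with known conditional moments, the best response to a signal is due to Hansen and Richard (1987) and Ferson and Siegel (2001). Brandt and Santa-Clara (2006) and Kelly et al. (2023) optimize over rules assumed to be linear in the signal. In distributionally robust optimization, Nguyen et al. (2021b), van Eekelen (2024) and Xie and Li (2025) give convex reformulations for the worst-case risk conditional on an observed event. Zhang and Wang (2026) train robust rules numerically, and Murthy and Padmanabhan (2026) prove affine optimality in control problems with expected affine rewards. We know of no earlier counterpart of (1) in which worst-case CVaR is minimized over all signal-dependent rules.

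We give three such counterparts. In Sect. 2 the signal has a known distribution, and the ambiguity set of Paç and Pınar applies conditionally, with bounded Sharpe ratios. Theorem 1 contains (1). In Sect. 3 the distribution of the signal is ambiguous too. For an affine nominal mean and a constant conditional covariance, Theorem 2 shows that the value in (1) survives with $H$ replaced by the average conditional squared Sharpe ratio, provided the resulting $s$ lies in $(0,\kappa/2]$.

In Sect. 4 only the joint mean and covariance of signal and returns are given. Theorem 3 exhibits an affine rule that is optimal among all rules when $\theta>H/(1+H)$, and Theorem 4 treats VaR. If the mean is also ambiguous in this last model, we do not have a general closed form. Corollary 1 does determine exactly when $x^0$ remains optimal there, and shows that an affine rule is strictly better otherwise.

## 2 Minimizing robust CVaR with a signal of known distribution under distribution and mean return ambiguity

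Let $r\in\mathbb R^n$ be the vector of risky returns in excess of $R$, and let $Z\in\mathbb R^k$ be the signal. A *rule* is a measurable map $x:\mathbb R^k\to\mathbb R^n$ giving the risky positions. The rest of the unit wealth is held in the riskless asset. The excess gain is $g=x(Z)^Tr$ and the loss is $f=-R-g$. Throughout, $\theta\in(0,1)$, $\alpha=1-\theta$ and $\delta=d-R>0$.

A *tail weight* is a random variable $w\in[0,1]$ with $\mathbb Ew=\alpha$. It may depend on auxiliary randomness. The formula of Rockafellar and Uryasev (2002) and its standard dual form read

$$\mathrm{CVaR}_\theta(f)=\min_{\gamma}\Big\{\gamma+\frac1\alpha\mathbb E(f-\gamma)_+\Big\}=-R+\frac1\alpha\max_w\mathbb E[-wg].$$

Given a set $\mathbb D$ of distributions of $(Z,r)$, we study

$$\min_x\ \mathrm{RCVaR}_\theta(x):=\sup_{\pi\in\mathbb D}\mathrm{CVaR}_\theta(f)\quad\text{subject to}\quad\inf_{\pi\in\mathbb D}\mathbb E_\pi g\ge\delta,\tag{2}$$

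over all rules for which $g$ is integrable under every $\pi\in\mathbb D$.

Our lower bounds come from one observation. Suppose that some $\pi\in\mathbb D$, tail weight $w$ and $\nu>0$ satisfy

$$\mathbb E_\pi[(w+\nu)r\mid Z]=0.\tag{3}$$

Then $\mathbb E_\pi[-wg]=\nu\,\mathbb E_\pi g$, so every feasible rule has $\mathrm{RCVaR}_\theta\ge-R+\nu\delta/\alpha$.

We now define the relevant value of $\nu$. For $h,\nu\ge0$ with $4\nu(1+\nu)h\le1$, let

$$K(h)=\sqrt{\tfrac14-\nu(1+\nu)h},\qquad a_\pm(h)=\frac{\frac12-\nu h\pm K(h)}{1+h}.$$

Solving a quadratic shows that

$$h(a+\nu)^2\le a(1-a)\iff a_-(h)\le a\le a_+(h),\tag{4}$$

with equality at the endpoints, and that

$$a_\pm-\tfrac12+h(a_\pm+\nu)=\pm K.\tag{5}$$

The interval in (4) lies in $[0,1]$, contains $\nu/(1+2\nu)$, and shrinks as $\nu$ grows.

Let $\bar h>0$, and let $p$ be a probability distribution on $[0,\bar h]$ such that

$$\theta>\int\frac h{1+h}\,dp.\tag{6}$$

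Put $\omega(h)=\frac12(\sqrt{1+1/h}-1)$ and $\bar\nu=\omega(\bar h)$, so that $4\bar\nu(1+\bar\nu)\bar h=1$. The *index* of $(p,\bar h)$ is the largest $\nu\in[0,\bar\nu]$ with

$$\int a_-\,dp\le\alpha\le\int a_+\,dp.\tag{7}$$

Both inequalities are strict at $\nu=0$, by (6). By continuity the index exists and is positive. If it is smaller than $\bar\nu$, one of the two inequalities is an equality, and we write $a_*$ for the corresponding function $a_-$ or $a_+$. The index thus either equals $\bar\nu$ or solves the monotone scalar equation $\int a_*\,dp=\alpha$.

With $\nu$ equal to the index, a *selection* is a measurable function $b$ with $a_-\le b\le a_+$ on $[0,\bar h]$ and $\int b\,dp=\alpha$. By (7), some convex combination of $a_-$ and $a_+$ is a selection.

In this section $\mathbb D=\mathbb D_1$ consists of all distributions under which $Z$ has a prescribed law and, given $Z=z$, the vector $r$ has covariance $\Gamma(z)\succ0$ and a mean in

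$$\{\mu':\|\Gamma(z)^{-1/2}(\mu'-\tilde\mu(z))\|_2\le\sqrt\epsilon\}.$$

The functions $\tilde\mu$ and $\Gamma$ are measurable. Define

$$H(z)=\tilde\mu(z)^T\Gamma(z)^{-1}\tilde\mu(z),\quad h(z)=\big(\sqrt{H(z)}-\sqrt\epsilon\big)_+^2,\quad m(z)=\sqrt{h(z)/H(z)}\;\tilde\mu(z),$$

with $m(z)=0$ if $H(z)=0$. The vector $m(z)$ belongs to the ellipsoid, and $m^T\Gamma^{-1}m=h$.

**Theorem 1** *Assume that $H(Z)$ is bounded. Let $p$ be the law of $h(Z)$ and $\bar h$ its essential supremum, and consider (2) with $\mathbb D=\mathbb D_1$.*

1. *Suppose that $\bar h>0$ and (6) holds, and let $\nu$ be the index of $(p,\bar h)$. The optimal value is $-R+\nu\delta/\alpha$. If $\nu<\bar\nu$, an optimal rule is*
$$x^*(z)=\frac{\delta\,t(z)}{\mathbb E[t(Z)h(Z)]}\,\Gamma(z)^{-1}m(z),\qquad t(z)=\frac{a_*(h(z))+\nu}{K(h(z))}.\tag{8}$$
*If $\nu=\bar\nu$, the same formula with $t=\mathbf 1\{h\ge\bar h-\tau\}$ approaches the optimal value as $\tau\downarrow0$. It attains that value at $\tau=0$ if $p(\{\bar h\})>0$.*
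2. *If $\theta<\int h/(1+h)\,dp$, the problem is unbounded.*
3. *If $\bar h=0$, the problem is infeasible.*

*Proof* We begin with the lower bound in part 1. Fix a selection and write $b=b(h(Z))$. Given $Z$, let $w$ be Bernoulli with mean $b$, and set

$$r=m-\frac{(b+\nu)(w-b)}{b(1-b)}\,m+\eta.$$

Here $\eta$ is conditionally independent of $w$ and normal, with mean zero and covariance $\Gamma-\frac{(b+\nu)^2}{b(1-b)}mm^T$. This matrix is positive semidefinite by (4). If $b\in\{0,1\}$, then (4) forces $m=0$, and we omit the two terms with a fraction. The conditional mean and covariance of $r$ are $m$ and $\Gamma$, and

$$\mathbb E[(w+\nu)r\mid Z]=(b+\nu)m-(b+\nu)m=0.$$

So (3) holds.

For the upper bound, consider $x=t\,\Gamma^{-1}m$ with $t=t(z)\ge0$. Take any $\pi\in\mathbb D_1$ and any tail weight $w$, and put $a=\mathbb E[w\mid Z]$. Every $\mu'$ in the ellipsoid satisfies $m^T\Gamma^{-1}\mu'\ge\sqrt{hH}-\sqrt{h\epsilon}=h$. Moreover, $\mathrm{Var}(g\mid Z)=t^2h$ and $\mathrm{Var}(w\mid Z)\le a(1-a)$. The Cauchy–Schwarz inequality therefore gives

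$$\mathbb E[g\mid Z]\ge th,\qquad\mathbb E[-wg\mid Z]\le t\big(\sqrt{ha(1-a)}-ah\big).\tag{9}$$

Let $b$ now stand for $a_\pm(h)$. Since $h(b+\nu)^2=b(1-b)$, we have $2(b+\nu)\sqrt{ha(1-a)}\le b(1-b)+a(1-a)$. Together with (5), this yields

$$\begin{aligned}2(b+\nu)\big[\sqrt{ha(1-a)}-h(a+\nu)\big]&\le a(1-a)-b(1-b)-2h(b+\nu)(a-b)\\&=\mp2K(a-b)-(a-b)^2.\end{aligned}$$

For any $\nu\in[0,\bar\nu)$, the function $t=(a_\pm+\nu)/K$ is bounded, so $g$ is integrable. Taking expectations in (9), we find

$$\mathbb E[-wg]-\nu\,\mathbb E[th]\le\mp\Big(\alpha-\int a_\pm\,dp\Big).\tag{10}$$

If $\nu$ is the index and the branch is $a_*$, the right side vanishes. After scaling by $\delta/\mathbb E[th]$, the rule is feasible and attains the lower bound.

Suppose next that the index is $\bar\nu$. For $h>0$, the maximum of $\sqrt{ha(1-a)}-ah$ over $a\in[0,1]$ is $h\,\omega(h)$, and $\omega$ is decreasing. For $t=\mathbf 1\{h\ge\bar h-\tau\}$ with $0\le\tau<\bar h$, (9) thus gives $\mathbb E[-wg]\le\omega(\bar h-\tau)\,\mathbb E[th]$. This completes part 1.

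For part 2, apply (10) with $\nu=0$ and the branch $a_+=1/(1+h)$. The right side is a negative constant and the worst-case mean gain is positive, so large multiples of this rule drive the objective to $-\infty$. In part 3, $\mathbb D_1$ contains a distribution with $\mathbb E[r\mid Z]=0$. $\square$

For a constant signal, $h=s^2$ and the index solves $s^2(\alpha+\nu)^2=\alpha\theta$. Hence $\nu/\alpha=\kappa/s-1$, and Theorem 1 reduces to (1). Part 3 shows that the case $\epsilon=H$, listed as unbounded by Paç and Pınar, is infeasible.

The efficient frontier remains a straight line, $d=R+(\alpha/\nu)(\mathrm{RCVaR}_\theta+R)$. The rule, however, is in general no longer the mean-variance rule. For conditional means $m$, the rule of Ferson and Siegel (2001) has $t\propto1/(1+h)$, whereas (8) has

$$t=\frac1{1+h}\Big(\frac{\nu+1/2}{K(h)}\pm1\Big).$$

The second factor increases with $h$, so the robust investor concentrates more on favorable signals.

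## 3 Robust CVaR when the distribution of the signal is also ambiguous

We now assume about the signal only that it has a known mean and a known nonsingular covariance matrix, normalized to $\mathbb EZ=0$ and $\mathbb EZZ^T=I$. We take $\tilde\mu(z)=\mu+Cz$ and $\Gamma(z)=\Sigma\succ0$. Let $\mathbb D_2$ be the union of the sets $\mathbb D_1$ over all such laws of $Z$, with no boundedness requirement on $H(Z)$. Under each of them, $H(Z)$ has the mean

$$\bar H=\mu^T\Sigma^{-1}\mu+\operatorname{tr}(C^T\Sigma^{-1}C).$$

We call $\bar s=\sqrt{\bar H}-\sqrt\epsilon$ the effective Sharpe ratio.

**Theorem 2** *Consider (2) with $\mathbb D=\mathbb D_2$.*

1. *If $0<\bar s\le\kappa/2$, the optimal value is $-R+\delta(\kappa/\bar s-1)$. An optimal rule is*
$$x^*(z)=\frac{\delta\,\big(1+\beta(H(z)-\bar H)\big)_+}{\big(\sqrt{H(z)}-\sqrt\epsilon\big)\sqrt{H(z)}}\;\Sigma^{-1}(\mu+Cz)$$
*if $H(z)>\epsilon$, and $x^*(z)=0$ otherwise, where*
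$$\beta=\frac1{\kappa-\bar s}\Big(\frac\kappa{2\bar s\sqrt{\bar H}}+\frac c\alpha\Big),\qquad c=\frac{\min\{1/\kappa,\ \kappa-2\bar s\}}{2\bar H}.$$
2. *If $\bar s\le0$, the problem is infeasible.*

*Proof* We first construct a law of $Z$ under which $H(Z)$ is constant, in the spirit of the rank-one decomposition of Sturm and Zhang (2003). After a rotation of $Z$, we have $C^T\Sigma^{-1}C=\operatorname{diag}(\lambda_j)$ and

$$H(z)-\bar H=\sum_j(\lambda_jz_j^2+2\rho_jz_j-\lambda_j),\qquad\rho=C^T\Sigma^{-1}\mu.$$

If $\lambda_j=0$, then $\rho_j=0$, and we let $Z_j$ be a fair sign. Otherwise the $j$th summand has two real roots with product $-1$. We give $Z_j$ the mean-zero law on these roots, which has variance one. With independent coordinates, $H(Z)=\bar H$ almost surely. The corresponding set $\mathbb D_1$ lies in $\mathbb D_2$, so Theorem 1 gives part 2 and the lower bound in part 1.

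For the upper bound, regard $H\ge0$ as a variable. Put $\gamma=\kappa/2-\bar s-1/(2\kappa)$ and

$$s=(\sqrt H-\sqrt\epsilon)_+,\qquad\ell_1=cH+(-\gamma)_+,\qquad\ell_2=cH+\gamma_+.$$

Both $\ell_i$ are nonnegative, $\ell_2-\ell_1=\gamma$, $\ell_1(\bar H)=1/(2\kappa)$ and $\ell_2(\bar H)=\kappa/2-\bar s$. Let

$$F(H)=2\ell_1s^2+2\sqrt{(\ell_1s^2)^2+s^2\ell_1\ell_2}.$$

This is the larger root of

$$F^2=4s^2\ell_1(\ell_2+F),\tag{11}$$

and the other root is nonpositive. Substitution gives $F(\bar H)=\bar s$. Logarithmic differentiation of (11) at $\bar H$ gives

$$\frac{2F'}{\bar s}=\frac1{\bar s\sqrt{\bar H}}+2\kappa c+\frac{2(c+F')}\kappa.$$

Since $\kappa^2+1=1/\alpha$, it follows that $F'(\bar H)=\beta\bar s$.

We claim that $F$ is convex. The function $\ell_1s^2$ is convex, being a product of nonnegative, nondecreasing convex functions. Next, $s\sqrt{\ell_1\ell_2}=\sqrt c\,UV$, where $U=(H-\sqrt{\epsilon H})_+$ and $V=\sqrt{cH+|\gamma|}$. We may assume $c>0$. For $H>\epsilon$ we have $U''\ge0$, $U'\ge U/H$ and $c/V^2\le1/H$. Hence

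$$(UV)''=U''V+\frac cV\Big(U'-\frac{cU}{4V^2}\Big)\ge0.$$

As $UV$ is continuous, nonnegative and zero on $[0,\epsilon]$, it is convex on $[0,\infty)$. The Euclidean norm of a pair of nonnegative convex functions is convex, which proves the claim.

By scaling we may take $\delta=\bar s$. Let $J(H)=\bar s(1+\beta(H-\bar H))_+$, the positive part of the tangent to $F$ at $\bar H$. Then $0\le J\le F$. In particular, $J=0$ where $s=0$, and $J/s$ is locally bounded. Thus $x^*$ has at most linear growth, and $g$ is integrable.

Where $s>0$, the rule has the form used in (9), with $t=J/s^2$. Hence $\mathbb Eg\ge\mathbb EJ\ge\bar s$, and $x^*$ is feasible. Since $J$ lies between the roots of (11), we have $(J/s)^2\le4\ell_1(\ell_2+J)$. By (9) and the arithmetic–geometric mean inequality,

$$\mathbb E[-wg\mid Z]\le(1-a)\ell_1+a(\ell_2+J)-aJ=\ell_1+\gamma a.$$

This also holds where $s=0$, because $g=0$ there and $(1-a)\ell_1+a\ell_2\ge0$. Taking expectations gives $\mathbb E[-wg]\le1/(2\kappa)+\gamma\alpha=\alpha(\kappa-\bar s)$, as required. $\square$

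The optimal rule applies (1) after each observation, with a target that rises with $H(z)$. For $\theta\ge0.95$, the restriction $\bar s\le\kappa/2$ admits all effective Sharpe ratios up to $2.17$. We make no claim for $\bar s>\kappa/2$. Note also that the problem can be feasible when $\mu=0$, although no fixed portfolio then reaches the target.

## 4 Without the conditional moments

We finally drop all conditional information. Let $\mathbb D_3(\mu)$ be the set of all distributions with

$$\mathbb EZ=0,\quad\mathbb EZZ^T=I,\quad\mathbb Er=\mu,\quad\operatorname{Cov}r=\Gamma,\quad\mathbb E[rZ^T]=C,$$

where $\Sigma=\Gamma-CC^T\succ0$. The conditional mean may now be nonlinear in the signal, and the conditional covariance may depend on it.

Write $\zeta=(1,Z)\in\mathbb R^{k+1}$, number its coordinates from $0$, and let $e_0=(1,0,\dots,0)^T$. Define

$$B=\Sigma^{-1/2}[\mu\ \ C],\qquad G=B^TB,\qquad y=\Sigma^{-1/2}r,\qquad u=y-B\zeta.$$

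A distribution belongs to $\mathbb D_3(\mu)$ exactly when the second moment matrix of $(\zeta,u)$ is the identity.

Let $v_0,\dots,v_k$ be orthonormal eigenvectors of $G$, with eigenvalues $\bar h=h_0\ge\dots\ge h_k$. Let $p$ put mass $(e_0^Tv_i)^2$ at $h_i$. Functions of $G$ are defined through its eigenvalues, so that $b(G)_{00}=\int b\,dp$. With $H=\mu^T\Gamma^{-1}\mu$,

$$\int\frac h{1+h}\,dp=e_0^TB^T(I+BB^T)^{-1}Be_0=\mu^T(\Gamma+\mu\mu^T)^{-1}\mu=\frac H{1+H}.\tag{12}$$

**Theorem 3** *Let $G\ne0$ and $\theta>H/(1+H)$, and let $\nu$ be the index of $(p,\bar h)$. Then (2) with $\mathbb D=\mathbb D_3(\mu)$ has the optimal value $-R+\nu\delta/\alpha$, and the following affine rule is optimal among all rules.*

1. *If $\nu<\bar\nu$, then*
$$x^*(z)=\frac{\delta\,\Sigma^{-1}[\mu\ \ C]\,(A_*+\nu I)X}{\operatorname{tr}\big(G(A_*+\nu I)X\big)}\binom1z,$$
*where*
$$A_*=a_*(G),\qquad X=\sum_{i,j}\frac{(e_0^Tv_i)(e_0^Tv_j)}{K(h_i)+K(h_j)}\,v_iv_j^T.$$
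2. *If $\nu=\bar\nu$, then*
$$x^*(z)=\frac\delta{\bar h}\,\Sigma^{-1}[\mu\ \ C]\,v_0v_0^T\binom1z.$$

*For $\theta<H/(1+H)$ the problem is unbounded.*

*Proof* Unboundedness already holds for constant rules, by Theorem 1 of Paç and Pınar (2014). Assume $\theta>H/(1+H)$. Write $\langle P,Q\rangle=\operatorname{tr}(P^TQ)$ and $K=K(G)$.

*Upper bound.* In case 1, $K\succ0$ and $X=\int_0^\infty e^{-\tau K}e_0e_0^Te^{-\tau K}d\tau$. Hence $X\succeq0$ and $KX+XK=e_0e_0^T$. Also $(A_*)_{00}=\alpha$. In case 2, put $X=v_0v_0^T$ and $A_*=a_-(G)$; then $KX=0$. In both cases,

$$\langle KX+XK,\ A-A_*\rangle=0\quad\text{for every symmetric }A\text{ with }A_{00}=\alpha.\tag{13}$$

Let $Y_*=B(A_*+\nu I)$ and $M=Y_*X$, and consider the rule $\Sigma^{-1/2}M\zeta$. Its mean gain under every $\pi\in\mathbb D_3(\mu)$ is $\langle M,B\rangle=\operatorname{tr}(G(A_*+\nu I)X)$. This number is clearly positive in case 2. In case 1 it equals $\int h(a_*+\nu)/(2K)\,dp$. That integral is positive unless $p$ is concentrated at $0$, which would force $\nu=\bar\nu$. Thus $x^*$ is this rule scaled to mean gain $\delta$, and it remains to prove $\mathbb E[-wg]\le\nu\,\mathbb Eg$.

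Fix $\pi$ and a tail weight $w$, and put $A=\mathbb E[w\zeta\zeta^T]$ and $Y=-\mathbb E[wu\zeta^T]$. Then $A_{00}=\alpha$ and

$$\mathbb E[-wg]-\nu\,\mathbb Eg=\langle M,\ Y-B(A+\nu I)\rangle.$$

The matrix $W=\mathbb E\big[w\binom\zeta u\binom\zeta u^T\big]$ satisfies $0\preceq W\preceq I$, hence $W^2\preceq W$. The upper left block of this inequality is

$$Y^TY\preceq A-A^2.$$

By the equality case of (4), $Y_*^TY_*=A_*-A_*^2$.

We now complete squares, as is standard for Riccati inequalities (Lancaster and Rodman 1995). Since $X\succeq0$,

$$2\langle M,Y\rangle\le\langle X,\ Y_*^TY_*+Y^TY\rangle\le\langle X,\ A_*-A_*^2+A-A^2\rangle.$$

With $N=A-A_*$, we also have

$$\langle M,B(A+\nu I)\rangle=\langle X,A_*-A_*^2\rangle+\operatorname{tr}\big(X(A_*+\nu I)GN\big).$$

Subtracting, and then using (5) and (13), we obtain

$$\begin{aligned}2\langle M,Y-B(A+\nu I)\rangle&\le-2\operatorname{tr}\Big(X\big[A_*-\tfrac12I+(A_*+\nu I)G\big]N\Big)-\operatorname{tr}(XN^2)\\&=\mp\langle KX+XK,N\rangle-\operatorname{tr}(XN^2)\ \le\ 0.\end{aligned}$$

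*Lower bound.* Fix a selection $b$ and a number $\nu'\in(0,\nu)$. For small $\tau>0$, the matrix $A=(1-\tau)b(G)+\tau\alpha I$ satisfies

$$A_{00}=\alpha,\qquad(A+\nu'I)G(A+\nu'I)\prec A-A^2.\tag{14}$$

Indeed, these matrices are diagonal in the basis $(v_i)$. If $h_i>0$, the $i$th inequality is strict at $\tau=0$, by (4) and $\nu'<\nu$. If $h_i=0$, it is strict because the $i$th eigenvalue of $A$ lies in $(0,1)$.

The polynomial $\det[e_0,Ae_0,\dots,A^ke_0]$ does not vanish identically on the symmetric matrices with $A_{00}=\alpha$, as a tridiagonal matrix with unit off-diagonal entries shows. After an arbitrarily small perturbation preserving (14), we may therefore assume that it is nonzero. Then no eigenvector of $A$ is orthogonal to $e_0$. Let $o_0,\dots,o_k$ be orthonormal eigenvectors of $A$. By (14), their eigenvalues $a_i$ lie in $(0,1)$.

Choose $i$ with probability $(e_0^To_i)^2$ and set $\zeta=o_i/(e_0^To_i)$. Then $\zeta_0=1$ and $\mathbb E\zeta\zeta^T=I$. Given $i$, let $w$ be Bernoulli with mean $a_i$, and set

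$$u=-\frac{(a_i+\nu')(w-a_i)}{a_i(1-a_i)}\,B\zeta+\eta.$$

Here $\eta$ is an independent centered normal vector with covariance $I-Q(A-A^2)^{-1}Q^T$, where $Q=B(A+\nu'I)$. This matrix is positive definite because $Q^TQ\prec A-A^2$.

The first term of $u$ has second moment matrix $Q(A-A^2)^{-1}Q^T$, so $\mathbb Euu^T=I$. Also $\mathbb E[u\mid Z]=0$. The distribution therefore belongs to $\mathbb D_3(\mu)$, and

$$\mathbb E[w\zeta\zeta^T]=A,\qquad\mathbb E[(w+\nu')y\mid Z]=0.\tag{15}$$

In particular $\mathbb Ew=\alpha$, and (3) holds with $\nu'$. Letting $\nu'\uparrow\nu$ completes the proof. $\square$

Comparing Theorems 1 and 3, the investor who knows only two joint moments has the same frontier as one whose conditional squared Sharpe ratio has the known law $p$, the spectral measure of $G$ at $e_0$. In case 2 the rule is the leading principal portfolio of Kelly et al. (2023) for the prediction matrix $B=\mathbb E[y\zeta^T]$.

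We turn to $\mathrm{VaR}_\theta(f)=\inf\{\gamma:\pi(f\le\gamma)\ge\theta\}$. We use Theorem 2.2 of Zymler et al. (2013). It implies that, for every quadratic loss, the suprema of $\mathrm{VaR}_\theta$ and $\mathrm{CVaR}_\theta$ coincide over all distributions with a given mean and a given positive definite covariance matrix. (For a fixed portfolio, the coefficient of the standard deviation in worst-case VaR is thus $\kappa$, as in El Ghaoui et al. (2003), rather than the smaller coefficient used by Paç and Pınar.)

**Theorem 4** *Let $G\ne0$ and $\theta>H/(1+H)$, and replace CVaR by VaR in (2) with $\mathbb D=\mathbb D_3(\mu)$. The rule of Theorem 3 is optimal among affine rules, with value $-R+\nu\delta/\alpha$. If $\theta\ge3/4$ and $\nu\ge1/2$, it is optimal among all rules.*

*Proof* An affine rule has a loss that is quadratic in $(Z,r)$, which gives the first assertion.

Now let $x$ be any feasible rule. For $S\succeq0$ with $S_{00}=1$, let $\Phi(S)$ be the infimum of $\mathbb Eg$ over finitely supported laws under which $(\zeta,y)$ has second moment matrix $S$. The function $\Phi$ is convex and never $+\infty$. The moment matrix of $\mathbb D_3(\mu)$ is positive definite, hence in the relative interior of the domain, and $\Phi\ge\delta$ there. So $\Phi$ has a supporting affine function at that point. Evaluating it at point masses gives a quadratic polynomial

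$$q(z,y)=\zeta^TL^Ty-y^T\Lambda y-\zeta^T\Xi\zeta\le g(z,y),$$

with $\Lambda$ and $\Xi$ symmetric and $\mathbb Eq\ge\delta$ on $\mathbb D_3(\mu)$.

Since $g$ is linear in $y$, setting $y=0$ gives $\Xi\succeq0$, and letting $\|y\|\to\infty$ gives $\Lambda\succeq0$. Linearity also gives

$$-g(z,y)=\frac{g(z,-\nu y)}\nu\ \ge\ \hat q(z,y):=-\zeta^TL^Ty-\nu\,y^T\Lambda y-\frac1\nu\,\zeta^T\Xi\zeta.$$

Under the additional assumptions, $\alpha\le1/4\le\nu/(1+2\nu)\le\nu^2$. Some convex combination $b$ of $a_-$ and the constant $\nu/(1+2\nu)$ is therefore a selection, and $b(G)\preceq\nu^2I$. Take the distributions in (15) built from this $b$. They satisfy $\mathbb E[wy\zeta^T]=-\nu'B$, so

$$\mathbb E[w\hat q]\ge\nu'\langle L,B\rangle-\nu\,\mathbb E[y^T\Lambda y]-\frac1\nu\langle\Xi,A\rangle.$$

As $\nu'\to\nu$ and $A\to b(G)$, the right side tends to a limit that is at least

$$\nu\big(\langle L,B\rangle-\mathbb E[y^T\Lambda y]-\operatorname{tr}\Xi\big)=\nu\,\mathbb Eq\ge\nu\delta.$$

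Consequently

$$\sup_\pi\mathrm{VaR}_\theta(-g)\ge\sup_\pi\mathrm{VaR}_\theta(\hat q)=\sup_\pi\mathrm{CVaR}_\theta(\hat q)\ge\nu\delta/\alpha.\qquad\square$$

As an illustration, take $n=k=1$, $\Sigma=1$, $\mu=0.1$, $C=0.2$, $\epsilon=0$ and $\theta=0.95$. Then $\nu\approx1.686$ and $x^*(z)\approx\delta(5.75+2.12z)$, and this rule is optimal for both risk measures. The ratio $(\mathrm{RCVaR}_\theta+R)/\delta$ falls from $43.45$ for the portfolio (1) to $33.73$. With the conditional information of Sect. 3, it falls to $18.49$.

We end by restoring mean ambiguity. Let $\mathbb D_4$ be the union of the sets $\mathbb D_3(\mu')$ over the ellipsoid $\|\Gamma^{-1/2}(\mu'-\mu)\|_2\le\sqrt\epsilon$, with $\Gamma$ and $C$ fixed. The laws of $r$ in $\mathbb D_4$ form exactly the ambiguity set of Paç and Pınar. Indeed, any such law with mean $\mu'$ extends to $(Z,r)$ by taking $Z=C^T\Gamma^{-1}(r-\mu')$ plus independent centered noise with covariance $I-C^T\Gamma^{-1}C$.

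**Corollary 1** *Let $0<s=\sqrt H-\sqrt\epsilon<\kappa$ and $\nu_0=\alpha(\kappa/s-1)$. The portfolio $x^0$ in (1) solves (2) with $\mathbb D=\mathbb D_4$ if and only if*

$$C^T\Gamma^{-1}\mu=0\quad\text{and}\quad4\nu_0(1+\nu_0)\,\lambda_{\max}(C^T\Sigma^{-1}C)\le1.\tag{16}$$

*If (16) fails, some feasible affine rule has a strictly smaller worst-case CVaR.*

*Proof* The value of $x^0$ is $-R+\nu_0\delta/\alpha$. Let $m=(s/\sqrt H)\mu$, and form $G$, $p$ and the index $\nu$ for $\mathbb D_3(m)$. We first show that $\nu\le\nu_0$, with equality exactly under (16).

For $a\in[0,1]$, inequality (4) is equivalent to

$$\frac h{1+h}\le\chi(a):=\frac{a(1-a)}{(1+2\nu)a+\nu^2}.$$

The function $\chi$ is an affine function minus a positive multiple of $1/((1+2\nu)a+\nu^2)$, so it is strictly concave. For a selection $b$, (12) and Jensen's inequality give

$$\frac{s^2}{1+s^2}\le\int\chi(b)\,dp\le\chi(\alpha).$$

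This says that $s^2(\alpha+\nu)^2\le\alpha\theta$, that is, $\nu\le\nu_0$. Equality forces $b=\alpha$ and $h=s^2$, $p$-almost surely. Conversely, if $p$ is a point mass and $\nu_0\le\bar\nu$, then $\nu_0$ satisfies (7). Hence $\nu=\nu_0$ if and only if $p$ is a point mass and $\nu_0\le\bar\nu$.

Now $p$ is a point mass exactly when $e_0$ is an eigenvector of $G$, that is, when $C^T\Sigma^{-1}m=0$. This is equivalent to $C^T\Gamma^{-1}m=0$, since either condition implies $\Sigma^{-1}m=\Gamma^{-1}m$. In that case $G=\operatorname{diag}(s^2,C^T\Sigma^{-1}C)$. The inequality $4\nu_0(1+\nu_0)s^2\le1$ is automatic, because $s^2(a+\nu_0)^2=a(1-a)$ has the real root $a=\alpha$. So $\nu_0\le\bar\nu$ reduces to the second condition in (16).

If (16) holds, Theorem 3 and the inclusion $\mathbb D_3(m)\subset\mathbb D_4$ show that $x^0$ is optimal.

If it fails, let $x^1$ be the rule of Theorem 3 for $\mathbb D_3(m)$. For an affine rule $x$ and means $\mu',\mu''$ in the ellipsoid, define

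$$\Psi(x,\mu',\mu'')=\sup_{\pi\in\mathbb D_3(\mu'),\,w}\mathbb E_\pi[-wg]-\nu_0\,\mathbb E_{\mu''}g,$$

where $\mathbb E_{\mu''}g$ is the common mean gain on $\mathbb D_3(\mu'')$. This function is convex in $x$. It is jointly continuous, because the pairs $(A,Y)$ in the proof of Theorem 3 range over a bounded set that does not depend on the mean. By the Cauchy–Schwarz inequality,

$$\Psi(x^0,\mu',\mu'')\le-\alpha\big(\mu'^Tx^0-\delta\big)-\nu_0\big(\mu''^Tx^0-\delta\big)\le0,$$

and the last inequality is strict unless $\mu'=\mu''=m$. On the other hand, $\Psi(x^1,m,m)\le(\nu-\nu_0)\delta<0$.

Thus $\Psi(x^1,\cdot,\cdot)$ is negative on an open neighborhood of $(m,m)$. Outside that neighborhood it is bounded, while $\Psi(x^0,\cdot,\cdot)$ stays below a negative constant. For small $\tau>0$, the rule $(1-\tau)x^0+\tau x^1$ therefore has $\max_{\mu',\mu''}\Psi<0$ and a positive worst-case mean gain. After scaling that gain to $\delta$, its worst-case CVaR is smaller than $-R+\nu_0\delta/\alpha$. $\square$

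In particular, any correlation between the signal and the return of $x^0$ allows a strict improvement on (1), with no further assumption on the distribution of returns.
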